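# Exponentially Small Quantum Advantages in Long $(n,d)\mapsto1$ Random Access Codes with Balanced Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $(n,d)\mapsto1$ random access code (RAC), a word of $n$ letters from an alphabet of size $d$ is sent in one $d$-level system, and the receiver guesses a randomly selected letter. For long words, the best success probability exceeds $1/d$ by a term of order $1/\sqrt n$. We ask by what factor a quantum system can enlarge this term. We answer for balanced measurements, meaning those whose effects all have trace one; these include all measurements in orthonormal bases. When first $n$ and then $d$ tends to infinity, the optimal factor is $1+(\tfrac12+o(1))e^{\kappa_d-d-1}$, where $\kappa_d\sim d/\ln d$ is an explicit integral. The advantage is positive for every $d\ge2$, but exponentially small in $d$. It is attained asymptotically with only the computational and Fourier bases, the latter being used at an exponentially small fraction of the positions.

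## 1. Introduction

Once a task is known to have a quantum advantage, the next question is how large that advantage can be. Random access codes are a basic test case. They originate in conjugate coding [1] and were introduced in their present form in Ref. [2]. A sender, Alice, compresses a word into a single system, from which a receiver, Bob, tries to read one letter that Alice cannot predict.

For a binary alphabet with shared randomness, the advantage survives in long words. The classical optimum is asymptotically $\frac12+1/\sqrt{2\pi n}$, and a qubit multiplies the second term by at least $2/\sqrt3$ [3]. Larger alphabets were considered in Ref. [4]. For $n=2$, two mutually unbiased bases (MUBs) are optimal [5], and MUBs have also been studied as decodings for longer words [6, 7]. General upper bounds appear in Refs. [8, 9]. For long words they leave a factor of order $\sqrt{d/\ln d}$ undetermined.

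Ambainis, Kravchenko, Sazim, Bae and Rai [10] proved that a classical decoding matrix is optimal whenever each of its columns is a permutation of the alphabet. They then beat the classical value, for many $(n,d)$, by changing just one column: Bob reads the last letter in the Fourier basis and all others in the computational basis. One column can change the success probability by at most $1/n$, so this gain disappears on the scale $1/\sqrt n$. Their construction suggests a question. *How many columns should be made quantum, and how much can be gained if every column may be replaced by an arbitrary orthonormal basis?*

In this work, we answer the question for large alphabets. We allow the wider class of balanced measurements, whose effects have trace one. For fixed $d$ and $n\to\infty$, write the optimal classical and optimal balanced success probabilities as
$$\frac1d+\frac{\beta_{cl}(d)+o(1)}{\sqrt{nd}}\qquad\text{and}\qquad\frac1d+\frac{\beta_{Q}(d)+o(1)}{\sqrt{nd}}.$$
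We show that $\beta_Q(d)>\beta_{cl}(d)$ for every $d\ge2$, and that as $d\to\infty$,
$$\frac{\beta_Q(d)}{\beta_{cl}(d)}=1+\Big(\frac12+o(1)\Big)e^{\kappa_d-d-1},\qquad \kappa_d\sim\frac d{\ln d}.$$
The two bases of Ref. [10] achieve this, including the constant $\frac12$, if the Fourier basis is used at a fraction of about $de^{\kappa_d-d-1}$ of the positions. Conversely, for large $d$, bases that merely match the classical value for long words must commute up to an exponentially small average error.

Sec. 2 describes the scenario and its long-word limit. Sec. 3 gives the protocol, and Sec. 4 proves its asymptotic optimality among balanced strategies. Sec. 5 compares the result with known bounds, and Sec. 6 concludes.

## 2. Random access codes with long words

Alice receives a uniformly random word $x\in\{0,\dots,d-1\}^n$ and sends a state on $\mathbb C^d$. Bob receives a uniformly random position $j$ and guesses $x_j$ with a measurement $\{\Pi^j_a\}_{a=0}^{d-1}$, where $\Pi_a^j\ge0$ and $\sum_a\Pi_a^j=I$. Shared randomness only averages the values of such strategies, so we may ignore it. Given the decoding, Alice does best by sending a top eigenvector, and the average success probability is
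$$\overline{\mathrm P}=\frac1n\,\mathbb E_x\,\lambda_{\max}\Big(\sum_{j=1}^n\Pi^j_{x_j}\Big).$$

**Definition 1.** The *bias* of a strategy is $\sqrt{nd}\,(\overline{\mathrm P}-1/d)$. A decoding is *balanced* if $\operatorname{tr}\Pi_a^j=1$ for all $j,a$.

A deterministic classical decoding, written with diagonal effects, is balanced exactly when every column of its decoding matrix is a permutation. By Theorem 1 of Ref. [10], these decodings are classically optimal.

Below, $g$ with any subscripts denotes independent standard normal variables. Their density and distribution function are $\varphi$ and $\Phi$, and $\overline\Phi=1-\Phi$. We put
$$m=\mathbb E\max_{0\le a<d}g_a,\qquad N=\binom d2 .$$

**Definition 2.** A *frame* is a finite family of unit vectors $u_k\in\mathbb C^d$ with weights $c_k>0$ such that $\sum_kc_ku_ku_k^*=I$. Its *Gaussian matrix* is $X=\sum_k\sqrt{c_k}\,g_k\,u_ku_k^*$.

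**Lemma 1.** *Fix $d$. For a decoding $\Pi$, let $X_\Pi=n^{-1/2}\sum_{j,a}g_{ja}\Pi_a^j$.*

1. *The bias equals $\mathbb E\lambda_{\max}(X_\Pi)+o(1)$ as $n\to\infty$, uniformly in $\Pi$.*
2. *The optimal classical bias tends to $\beta_{cl}(d)=m$. The optimal balanced bias tends to $\beta_Q(d)=\sup\mathbb E\lambda_{\max}(X_\Pi)$, where the supremum is over balanced decodings of all lengths.*
3. *For every balanced $\Pi$ there is a frame with $\mathbb E\lambda_{\max}(X_\Pi)\le\mathbb E\lambda_{\max}(X)$.*

*Proof.* The bias is $\mathbb E\lambda_{\max}(S)$ for $S=\sqrt{d/n}\sum_j(\Pi^j_{x_j}-I/d)$. Adding an independent term $gI/\sqrt d$ leaves this expectation unchanged and gives $S$ the covariance of $X_\Pi$. These covariances are bounded, so every sequence of decodings has a subsequence along which they converge. The Lindeberg central limit theorem and the bounded second moments give (1).

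For the identity decoding, $X_\Pi$ has the law of $\operatorname{diag}(g_a)$. Any fixed balanced decoding can be repeated periodically along a long word. This proves (2).

For (3), write $\Pi_a^j=\sum_r\alpha_{jar}u_{jar}u_{jar}^*$ in spectral form, so that $\sum_r\alpha_{jar}=1$. The weights $\alpha_{jar}/n$ define a frame. Put $g_{ja}=\sum_r\sqrt{\alpha_{jar}}\,g_{jar}$. Then $X_\Pi=\mathbb E[X\mid(g_{ja})]$, and Jensen's inequality applies. ∎

From now on, $C$ and the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $d\to\infty$, uniformly over frames. For large $d$, define a threshold $t$ by $d\,\overline\Phi(t)=3\ln d$. The usual Gaussian tail estimates give
$$m\sim t\sim\sqrt{2\ln d},\qquad \Phi(t)^d\le d^{-3},\qquad e^{-(t+O(1))^2/2}=d^{-1+o(1)}.\tag{1}$$
Splitting the following integral at $x=t$ shows that, for $r=1,2$,
$$\int\varphi(x)\Phi(x)^{d-3}\sup_{|y-x|\le1}\big[(1+|y|)\varphi(y)\big]^r\,dx\le d^{-1-r+o(1)}.\tag{2}$$

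## 3. Quantum advantage

### 3.1 The gain from a pair of letters

Suppose two diagonal entries differ by $\ell\ge0$ and are coupled by an off-diagonal entry of modulus $y$. The larger eigenvalue then exceeds the larger entry by
$$\mu(\ell,y)=\sqrt{\ell^2/4+y^2}-\ell/2 .$$
Note that $y^2=\mu(\mu+\ell)$ and $\mu\le\min(y,y^2/\ell)$. The $d-1$ gaps between $\max_ag_a$ and the other $g_b$ have total density
$$\omega(\ell)=d(d-1)\int\varphi(x)\varphi(x-\ell)\Phi(x)^{d-2}dx .$$
Integration by parts gives $\omega(0)=m$. With $\gamma$ denoting Euler's constant, define
$$\kappa=\kappa_d=\gamma+\frac2m\int_0^\infty\frac{\omega(\ell)-m\mathbf 1\{\ell\le1\}}{\ell}\,d\ell,\qquad v_d=e^{\kappa-d-1},\tag{3}$$
$$H(y)=\int_0^\infty\omega(\ell)\mu(\ell,y)\,d\ell,\qquad B(v)=\frac m2\,v\Big(\ln\frac1v+\kappa\Big).$$

**Lemma 2.** *We have $\kappa\sim d/\ln d$. If $Z$ is a centred complex Gaussian variable with $\mathbb E|Z|^2=v$, then*
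$$\mathbb EH(|Z|)=B(v)-\chi mv+O(dv^{3/2}),$$
*where $0\le\chi\le C$, and $\chi=0$ when $\mathbb EZ^2=0$.*

*Proof.* By Eq. (2), $|\omega'|\le d^{o(1)}$ on $[0,1]$, so this interval contributes at most $d^{o(1)}$ in modulus to the integral in Eq. (3). The rest equals $d\,\mathbb E[\ell^{-1}\mathbf 1\{\ell>1\}]$ with $\ell=\max_ag_a-g_0$. Here $\ell/t\to1$ in probability, and $\Pr[\ell<t/2]\le d^{-3}+\overline\Phi(t/2)=o(1/t)$. The integral is therefore asymptotic to $d/t$, which gives the first claim.

For $y\le1$, direct integration gives $\int_0^1\mu\,d\ell=y^2(\frac12+\ln\frac1y)+O(y^4)$. Also $0\le y^2/\ell-\mu\le\min(y^2/\ell,y^4/\ell^3)$, and $|\omega'|\le Cd$. Replace $\mu$ by $y^2/\ell$ in the integral against $\omega-m\mathbf 1\{\ell\le1\}$. We obtain
$$H(y)=\frac m2\,y^2\Big(\ln\frac1{y^2}+1-\gamma+\kappa\Big)+O(dy^3).\tag{4}$$
This also holds for $y\ge1$, since $H(y)\le dy$ and $m(1+|\kappa|)\le Cd$.

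Finally, $|Z|^2/v$ has the law of $E=\alpha g_1^2+(1-\alpha)g_2^2$ for some $\alpha\in[0,1]$, with $\alpha=\frac12$ if $\mathbb EZ^2=0$. The quantity $\mathbb E[E\ln E]$ is bounded, convex in $\alpha$, and symmetric about $\frac12$. At $\alpha=\frac12$ the variable $E$ is exponential, and the quantity equals $1-\gamma$. ∎

### 3.2 The protocol with two measurements

Bob uses the Fourier basis $f_c=d^{-1/2}\sum_ae^{2\pi iac/d}|a\rangle$ at $\lfloor pn\rfloor$ positions and the computational basis at the others. Alice encodes optimally. It is convenient to write $p=dv/(1+dv)$.

**Theorem 1.** *Let $d\ge2$ and $0<v\le d^{-2}$. As $n\to\infty$, the bias of this protocol tends to a limit that is at least*
$$m+\frac m2\,v\Big(\ln\frac1v+\kappa-d-\frac Cd\Big)-Cd^6v^{5/4}.\tag{5}$$
*In particular, $\beta_Q(d)>\beta_{cl}(d)$ for every $d\ge2$. As $d\to\infty$, the choice $v=v_d$ gives a limit of at least $m[1+(\frac12-o(1))v_d]$.*

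*Proof.* By Lemma 1, the limit is the expected top eigenvalue of $\sqrt{1-p}\operatorname{diag}(g_a)+\sqrt p\sum_cg'_cf_cf_c^*$, where $g'$ is an independent copy of $g$. The diagonal of the second term is a centred multiple of $I$ and can be dropped. The limit is thus
$$(1+dv)^{-1/2}\;\mathbb E\lambda_{\max}\big(\operatorname{diag}(g_a)+Y\big),\tag{6}$$
where $Y$ is independent of $g$, has zero diagonal, and satisfies $\mathbb E|Y_{ab}|^2=v$ for $a\ne b$. Moreover, $\mathbb EY_{ab}^2=0$ unless $2(a-b)\equiv0\pmod d$. This exception affects at most a fraction $1/(d-1)$ of the pairs.

Let $\star$ be the index of the largest $g_a$. For $b\ne\star$, put $\ell_b=g_\star-g_b$, $\mu_b=\mu(\ell_b,|Y_{b\star}|)$ and $s_b=\mu_b/|Y_{b\star}|\le1$. Consider the superposition
$$\psi=|\star\rangle+\sum_{b\ne\star}s_b\frac{Y_{b\star}}{|Y_{b\star}|}\,|b\rangle .$$
In the next two displays, $b$ and $c$ differ from $\star$. Since $\ell_bs_b^2=\mu_b(1-s_b^2)$,
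$$\langle\psi,(\operatorname{diag}(g_a)+Y-g_\star)\psi\rangle=\sum_b\mu_b(1+s_b^2)+\sum_{b\ne c}\overline{\psi_b}Y_{bc}\psi_c .$$
Subtract $\|\psi\|^2\sum_b\mu_b$, use $\mu_b\le s_b\|Y\|$, and divide by $\|\psi\|^2=1+\sum_bs_b^2\ge1$. This gives
$$\lambda_{\max}\ge g_\star+\sum_b\mu_b-2\|Y\|\sum_{b\ne c}s_bs_c .$$

We have $s_b\le(\|Y\|/\ell_b)^{3/4}$, and $\mathbb E|(g_a-g_b)(g_a-g_c)|^{-3/4}\le C$ for distinct $a,b,c$. The subtracted term therefore has expectation at most $Cd^3\,\mathbb E\|Y\|^{5/2}\le Cd^6v^{5/4}$. By Lemma 2,
$$\mathbb E\sum_b\mu_b=\frac1N\sum_{a<b}\mathbb EH(|Y_{ab}|)\ge B(v)-\frac{Cmv}d-Cdv^{3/2}.$$
Substituting in Eq. (6) and using $(1+dv)^{-1/2}\ge1-dv/2$ proves Eq. (5). For fixed $d$, the term $v\ln(1/v)$ dominates as $v\to0$. For $v=v_d$, the bracket is $1-C/d$ and $d^6v_d^{1/4}\to0$. ∎

Eq. (5) shows where the exponential comes from. Withdrawing positions from the majority vote costs an amount proportional to $dv$. Superposing nearly tied letters gains an amount proportional to $v\ln(1/v)$. The gain wins only when $\ln(1/v)$ is about $d$ or more.

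## 4. Optimal balanced strategies

By Lemma 1, it suffices to bound $\mathbb E\lambda_{\max}(X)$ for an arbitrary frame. We first show that a frame reaching the classical value is close to a single basis. We then optimize near that basis. Throughout this section, $d$ is sufficiently large.

### 4.1 Strategies that reach the classical value

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $X$, with orthonormal eigenvectors $\psi_i$. Put
$$\ell_{ij}=\lambda_i-\lambda_j,\qquad w_{ij}=\sum_kc_k|\langle\psi_i,u_k\rangle|^2|\langle\psi_j,u_k\rangle|^2 .$$
The matrix $(w_{ij})$ is positive semidefinite and doubly stochastic. We measure noncommutativity by
$$D=\mathbb E\sum_{i<j}w_{ij}\ell_{ij}^2=\sum_kc_k\,\mathbb E\big[\|Xu_k\|^2-\langle u_k,Xu_k\rangle^2\big]=d-\sum_{k,l}c_kc_l|\langle u_k,u_l\rangle|^4.\tag{7}$$

The first lemma says that two eigenvalues are rarely large together. Its proof uses the pairing estimate from Buchholz's work on the operator Khintchine inequality [11].

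**Lemma 3.** *For $\tau>0$,*
$$\Pr[\|X\|\ge\tau]\le2de^{-\tau^2/2},\qquad \mathbb E\,\#\{i<j:\lambda_i+\lambda_j\ge2\tau\}\le d^2e^{-\tau^2},\tag{8}$$
$$\mathbb E\sum_{i<j}w_{ij}\ell_{ij}^2\,\mathbf 1\{\lambda_i\ge\tau\}\le2(1+\tau^2)e^{-\tau^2/2}D,\tag{9}$$
$$\mathbb E\sum_{i<j}w_{ij}\ell_{ij}^2\,\mathbf 1\{\lambda_i+\lambda_j\ge2\tau\}\le(1+2\tau^2)e^{-\tau^2}D.\tag{10}$$

*Proof.* Let $A=\sum_kg_kA_k$, with $A_k$ Hermitian and $\sum_kA_k^2\le sI$. Let $\xi=\sum_kg_kb_k$, with $b_k$ fixed vectors. Wick's formula expresses $\mathbb E\langle\xi,A^{2r}\xi\rangle$ as a sum over $(2r+1)!!$ pairings.

Read each term from right to left, keeping one register for the index of each open pair. The term is then a matrix element of a product of $2r$ maps between two copies of $\sum_kb_k\otimes|k\rangle$. Each map is $\eta\mapsto\sum_kA_k\eta\otimes|k\rangle$ or its adjoint, so it has norm at most $\sqrt s$. Each term is therefore at most $s^r\mathbb E\|\xi\|^2$ in modulus. Odd powers contribute zero. Summing the exponential series, and arguing likewise with a fixed vector in place of $\xi$, gives
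$$\mathbb E\langle\xi,e^{\tau A}\xi\rangle\le(1+s\tau^2)e^{s\tau^2/2}\,\mathbb E\|\xi\|^2,\qquad \mathbb Ee^{\tau A}\le e^{s\tau^2/2}I .$$

We may take $s=1$ for $A=\pm X$ and for $A=X\otimes I$. We may take $s=2$ for $A=X\otimes I+I\otimes X$ on the antisymmetric subspace, because $u_ku_k^*\otimes u_ku_k^*$ vanishes there. Markov's inequality gives Eq. (8).

For Eqs. (9) and (10), use the antisymmetric vectors $\xi_k=Xu_k\otimes u_k-u_k\otimes Xu_k$. They satisfy $\sum_kc_k|\langle\psi_i\otimes\psi_j,\xi_k\rangle|^2=w_{ij}\ell_{ij}^2$ and $\sum_kc_k\mathbb E\|\xi_k\|^2=2D$. Apply Markov's inequality again. ∎

We next record an integration-by-parts identity. Let $U$ be a smooth symmetric function on $\mathbb R^d$ with bounded first and second derivatives. By Ref. [12], $X\mapsto U(\lambda(X))$ is twice continuously differentiable. Its second derivative in a direction $A$, written in the eigenbasis of $X$, is
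$$\sum_{i,j}U_{ij}A_{ii}A_{jj}+2\sum_{i<j}\frac{U_i-U_j}{\ell_{ij}}|A_{ij}|^2 .$$
Subscripts on $U$ denote partial derivatives, and the quotient is extended by continuity. Gaussian integration by parts gives
$$\mathbb E[\lambda\cdot\nabla U]=\mathbb E\Big[\sum_{i,j}w_{ij}U_{ij}+2\sum_{i<j}w_{ij}\frac{U_i-U_j}{\ell_{ij}}\Big].\tag{11}$$

**Lemma 4.** $\displaystyle\mathbb E\sum_{i<j}\frac{w_{ij}}{\ell_{ij}}\,\mathbf 1\{\lambda_i>\lambda_j>t-3\}\le d^{o(1)}$.

*Proof.* Apply Eq. (11) to a Gaussian mollification of the convex symmetric function
$$\sum_{i<j}\big(\lambda_i+\lambda_j+|\lambda_i-\lambda_j|/t-2t+7\big)_+ ,$$
and let the width tend to zero. The first sum on the right of Eq. (11) is nonnegative, since both matrices are positive semidefinite. Every term of the second is nonnegative by convexity and symmetry.

If $\lambda_i>\lambda_j>t-3$, the $(i,j)$ summand contributes $2/t$ to $U_i-U_j$ in the limit. The other summands together form a convex function symmetric in $i,j$, and contribute a nonnegative amount. By Fatou's lemma, the lower limit of the right side is at least $4/t$ times the quantity to be bounded.

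The upper limit of the left side is at most
$$4\,\mathbb E\big[\|X\|\cdot\#\{i<j:\lambda_i+\lambda_j+\ell_{ij}/t\ge2t-7\}\big].$$
If $\|X\|\le4t$, every counted pair has $\lambda_i+\lambda_j\ge2t-15$. By Eqs. (1) and (8), this event contributes at most $d^{o(1)}$, and its complement contributes $o(1)$. ∎

We now compare $X$ with the classical strategy, one pair of eigenvalues at a time. Let $F(\lambda)=\max(t,\lambda_1,\dots,\lambda_d)$. The floor $t$ costs almost nothing classically:
$$\mathbb EF(g)-m=\int_{-\infty}^t\Phi(x)^d\,dx\le d^{-2}.\tag{12}$$
Fix $\alpha_0=1/25$, and define $\epsilon>0$ by $(1+\epsilon)\cos\alpha_0=1-\epsilon$.

**Lemma 5.** *There are functions $K_{ij}$ of $\lambda$ such that*
$$\mathbb EF(\lambda(X))-\mathbb EF(g)=\mathbb E\sum_{i<j}w_{ij}K_{ij},$$
*with the following properties.*

1. *We always have $K_{ij}\le C\ell_{ij}$.*
2. *If $\|X\|\le4t$ and $\lambda_i\le t-2$, then $K_{ij}\le-d^{-1-o(1)}\ell_{ij}^2$.*
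3. *If $\|X\|\le4t$, $\lambda_i\le(1+\epsilon)t$ and $\ell_{ij}\ge t/2$, then $K_{ij}\le d^{-\epsilon^2+o(1)}$.*

*Proof.* We use Ornstein–Uhlenbeck interpolation, with a Gaussian vector $g$ independent of $X$. For $0<\rho<1$, put $\sigma=\sqrt{1-\rho^2}$, $G(x)=\mathbb E_gF(x+\sigma g)$ and $U(\lambda)=G(\rho\lambda)$. Then $\partial_\rho U=(\lambda\cdot\nabla U-\Delta U)/\rho$.

Fix $i<j$, and write $x=\rho\lambda$ and $\ell=\ell_{ij}$. Regard $G$ as an even function $f$ of $z=(x_i-x_j)/2=\rho\ell/2$, keeping $\bar x=(x_i+x_j)/2$ and the other coordinates fixed. Thus $f'=G_i-G_j$ and $f''=G_{ii}+G_{jj}-2G_{ij}$. Since $(w_{ij})$ is doubly stochastic, Eq. (11) gives
$$\frac{d}{d\rho}\mathbb EU=\rho\,\mathbb E\sum_{i<j}w_{ij}k_{ij},\qquad k_{ij}=\frac{f'(z)}z-f''(z)=-\frac1z\int_0^zyf'''(y)\,dy .$$
As $|k_{ij}|\le C/\sigma$, we may integrate. This proves the identity, with $K_{ij}=\int_0^1\rho k_{ij}\,d\rho$.

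*Part 1.* The function $f$ is a convex $1$-Lipschitz function convolved with a Gaussian of variance $\sigma^2/2$. Hence $|f''''|\le C\sigma^{-3}$, and $\rho k_{ij}\le\min(2/\ell,\,C\rho\ell^2\sigma^{-3})$. Use the first bound on the set $\{\rho:\sigma\le\ell\}$, which has length at most $\ell^2$. Use the second elsewhere, with $\rho\,d\rho=-\sigma\,d\sigma$. Both contributions are $O(\ell)$.

*Part 2.* Condition on $R=\max\big(t,\max_{a\ne i,j}(x_a+\sigma g_a)\big)$, and put $b=R-\bar x$. In units where $\sigma=1$, the conditional version of $f$ is a constant plus $\int_b^\infty[1-\Phi(y-z)\Phi(y+z)]\,dy$. Its third derivative is
$$(b-z)\varphi(b-z)\Phi(b+z)-(b+z)\varphi(b+z)\Phi(b-z)-\frac{4z}\pi e^{-z^2}\int_b^\infty e^{-y^2}dy .$$
Suppose $b-z\ge2$. Since $-(y\varphi(y))'\ge3\varphi(y)$ for $y\ge2$, the first two terms total at least $3\Phi(2)z\varphi(b)$. The last has modulus at most $ze^{-b^2}/\pi\le0.11\,z\varphi(b)$. The third derivative is therefore at least $2z\varphi(b)$. Restoring $\sigma$ and using $R\ge t$, we find
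$$\rho\lambda_i\le t-2\quad\Longrightarrow\quad k_{ij}\le-\tfrac23z^2\sigma^{-3}\,\mathbb E_g\varphi(b/\sigma)\le0.\tag{13}$$
Under the hypotheses of part 2, this applies for all $\rho$. For $\rho\le1/(4t)$, all $|x_a|\le1$, so $b\le t+3$ with probability at least $\frac12$. In this range, $\varphi((t+3)/\sigma)=d^{-1-o(1)}$. Integrating over it proves part 2.

*Part 3.* Write $\rho=\cos\alpha$. By Eq. (13), the range $\alpha\ge\alpha_0$ contributes at most zero. Since $G_j,G_{jj}\ge0$ and $G_{ij}\le0$,
$$K_{ij}\le\int_0^{\alpha_0}\Big(\frac4tG_i-G_{ii}\cos\alpha\Big)\sin\alpha\,d\alpha.\tag{14}$$
Condition on $(g_a)_{a\ne i}$, and set
$$R(\alpha)=\max\Big(t,\max_{a\ne i}(\lambda_a\cos\alpha+g_a\sin\alpha)\Big),\qquad y(\alpha)=\frac{R(\alpha)-\lambda_i\cos\alpha}{\sin\alpha}.$$
The conditional versions of $G_i$ and $G_{ii}$ are $\overline\Phi(y)$ and $q=\varphi(y)/\sin\alpha$. The event that some $|g_a|>3t$ contributes at most $2d\,\overline\Phi(3t)\le d^{-1}$ to Eq. (14).

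Outside this event, $R$ is $5t$-Lipschitz. Almost everywhere on $\{y>0\}$,
$$y'\sin\alpha=R'+\lambda_i\sin\alpha-y\cos\alpha\le6t .$$
Hence $\frac d{d\alpha}\overline\Phi(y_+)\ge-6tq$. Also $y(\alpha_0)\ge\epsilon t$, so
$$\overline\Phi(y(\alpha))\le2\overline\Phi(y(\alpha)_+)\le2\overline\Phi(\epsilon t)+12t\int_\alpha^{\alpha_0}q .$$
The conditional integral in Eq. (14) is therefore at most
$$\overline\Phi(\epsilon t)+\int_0^{\alpha_0}q(\alpha)\,\big[48(1-\cos\alpha)-\sin\alpha\cos\alpha\big]\,d\alpha .$$
The bracket is nonpositive for $\alpha\le1/25$, and $\overline\Phi(\epsilon t)=d^{-\epsilon^2+o(1)}$. ∎

**Lemma 6.** *If $\mathbb E\lambda_{\max}(X)\ge m$, then $D\le d^{-2/3}$.*

*Proof.* By Eq. (12) and Lemma 5, $\mathbb E\sum w_{ij}K_{ij}\ge-d^{-2}$. By Eq. (8) and Lemma 5(1), the event $\|X\|>4t$ contributes at most $d^{-10}$ to this expectation and to $D$. On its complement, we divide the pairs $i<j$ into five classes.

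- **$\lambda_i\le t-2$.** By Eq. (9), these pairs contribute at least $D/2-d^{-10}$ to $D$. By Lemma 5(2), they contribute at most $-d^{-1-o(1)}D+d^{-10}$ to $\mathbb E\sum w_{ij}K_{ij}$.
- **$\lambda_i>t-2$ and $\ell_{ij}<1$.** Pairs with $\ell_{ij}=0$ contribute nothing. For the others, use $\ell\le d^{0.9}\ell^2+d^{-1.8}/\ell$. Lemma 5(1), Eq. (10) and Lemma 4 bound the contribution by $d^{-1.1+o(1)}D+d^{-1.8+o(1)}$.
- **$\lambda_i>t-2$ and $1\le\ell_{ij}<t/2$.** Here $K_{ij}\le C\ell_{ij}^2$. Eq. (10) with $\tau=3t/4-2$ gives at most $d^{-9/8+o(1)}D$.
- **$t-2<\lambda_i\le(1+\epsilon)t$ and $\ell_{ij}\ge t/2$.** Lemma 5(3) and Eq. (9) give at most $d^{-1-\epsilon^2+o(1)}D$.
- **$\lambda_i>(1+\epsilon)t$ and $\ell_{ij}\ge t/2$.** Lemma 5(1) and Eq. (9) give at most $d^{-1-2\epsilon+o(1)}D$.

The negative multiple of $D$ dominates all the positive ones. Hence $d^{-1-o(1)}D\le d^{-1.8+o(1)}$. ∎

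### 4.2 Strategies close to a classical one

In an orthonormal basis, write $X=\operatorname{diag}(\Lambda)+Y$, where $Y$ has zero diagonal. Put $v_{ab}=\mathbb E|Y_{ab}|^2$ and $V=\sum_{a<b}v_{ab}$. **We choose a basis that minimizes $V$.** For $a\ne b$,
$$\mathbb E\Lambda_a\Lambda_b=\sum_kc_k|u_{k,a}|^2|u_{k,b}|^2=v_{ab},\qquad\mathbb E\Lambda_a^2=1-\sum_{b\ne a}v_{ab}.$$
Thus $\Lambda$ has covariance $I-L$, where $x^TLx=\sum_{a<b}v_{ab}(x_a-x_b)^2$ and $\operatorname{tr}L=2V$. The next two lemmas are proved in the appendices.

**Lemma 7.** *We always have $D\le4V$. If $D$ is below an absolute constant, then $V\le CD$.*

**Lemma 8.** *Let $\theta_{ab}^2=\mathbb E\,|\mathbb E[Y_{ab}\mid\Lambda]|^2$. If $V\le\frac14$, then $\sum_{a<b}\theta_{ab}^2\le CV^2$.*

We can now recover the expression in Eq. (5) as an upper bound.

**Lemma 9.** *If $0<V\le d^{-1/2}$ and $\bar v=V/N$, then*
$$\mathbb E\lambda_{\max}(X)\le m+\frac m2\,\bar v\Big(\ln\frac1{\bar v}+\kappa-d\Big)+\frac{CV^{1.1}}d .$$

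*Proof.* Put $\zeta=V^{-1/100}\ge d^{1/200}$. For large $d$, this exceeds $\ln(1/V)$ and the factors $d^{o(1)}$ that occur below. Call a quantity *negligible* if it is $O(V^{1.1}/d)$.

*The loss on the diagonal.* Let $\Lambda(s)$ be centred Gaussian with covariance $I-sL$. Let $\pi_{ab}(s)$ be the integral of its density over $\{x_a=x_b=\max_cx_c\}$, with respect to $\prod_{c\ne b}dx_c$. The standard interpolation formula behind the Sudakov–Fernique inequality reads
$$\frac d{ds}\mathbb E\max_a\Lambda_a(s)=-\frac12\sum_{a<b}\pi_{ab}(s)\,(L_{aa}+L_{bb}-2L_{ab}).$$
The factors in parentheses are nonnegative and sum to $2dV$. Also $\pi_{ab}(0)=m/(2N)$. On $\|x\|_\infty\le\zeta$, the density of $\Lambda(s)$ is at least $e^{-x^TLx}\ge1-4V\zeta^2$ times the standard one. The other points contribute at most $Cde^{-\zeta^2/2}$ to $\pi_{ab}(0)$. Therefore
$$\mathbb E\max_a\Lambda_a\le m-\frac m2\,d\,\bar v+\text{negligible}.\tag{15}$$

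*A pointwise bound on the gain.* Let $\mathcal G$ be the event that $|Y_{ab}|\le\zeta\sqrt{v_{ab}}$ and $|\mathbb E[Y_{ab}\mid\Lambda]|\le\zeta\theta_{ab}$ for all $a<b$. Its complement has probability at most $d^2e^{-\zeta^2/2}$. Since $\lambda_1-\max_a\Lambda_a\le\|Y\|$, the complement contributes a negligible amount, by Cauchy–Schwarz.

Let $\star$ index the largest $\Lambda_a$, and put
$$\ell_b=\Lambda_\star-\Lambda_b,\qquad r=V^{1/3},\qquad W=\{b:\ell_b\le r\}.$$
On $\mathcal G$ we have $\|Y\|\le\delta r$, where $\delta=\sqrt2\,\zeta V^{1/6}=o(1)$. The block of $\lambda_1I-X$ outside $W$ is therefore at least $(1-\delta)\operatorname{diag}(\ell_b)$. Take the Schur complement of that block, and bound the resulting positive correction by its trace. With $X_W$ denoting the block of $X$ on $W$, we obtain
$$\lambda_1\le\lambda_{\max}(X_W)+\frac1{1-\delta}\sum_{a\in W,\,b\notin W}\frac{|Y_{ab}|^2}{\ell_b}.$$
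If $W=\{\star,b\}$, then $\lambda_{\max}(X_W)-\Lambda_\star=\mu(\ell_b,|Y_{\star b}|)$. In general, this difference is at most $\sum_{a<b\text{ in }W}|Y_{ab}|$. For $b\notin W$, we have $|Y_{\star b}|^2/\ell_b\le(1+\delta)\mu(\ell_b,|Y_{\star b}|)$. Hence, on $\mathcal G$,
$$\lambda_1-\Lambda_\star\le(1+3\delta)\sum_{b\ne\star}\mu(\ell_b,|Y_{\star b}|)+2\zeta^2\!\!\sum_{\substack{a\in W\setminus\{\star\}\\ b\notin W}}\!\frac{v_{ab}}{\ell_b}+\zeta\,\mathbf 1\{|W|\ge3\}\!\!\sum_{a<b\text{ in }W}\!\!\sqrt{v_{ab}}.\tag{16}$$

*The last two terms.* The density of $\Lambda$ is at most $\det(I-L)^{-1/2}\le1+CV$ times the standard one. Up to this factor, we may take $\Lambda$ standard. For distinct $a,b,c$, the density of $(\ell_a,\ell_b)$ on the event $\star=c$ is then $\int\varphi(x)\varphi(x-\ell_a)\varphi(x-\ell_b)\Phi(x)^{d-3}dx$. By Eq. (2),
$$\mathbb E\big[\ell_b^{-1}\mathbf 1\{\star=c,\ \ell_a\le r<\ell_b\}\big]\le\frac{C\zeta^2r}{d^2},\qquad\Pr[\star=c,\ \ell_a,\ell_b\le r]\le\frac{\zeta r^2}{d^3}.$$
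The second term of Eq. (16) thus has expectation at most $C\zeta^4rV/d$. For the third, use $\Pr[a,b\in W,\ |W|\ge3]\le C\zeta r^2/d^2$ and $\sum_{a<b}\sqrt{v_{ab}}\le d\sqrt V$. Its expectation is at most $C\zeta^2r^2\sqrt V/d$. Both are negligible.

*The main term.* The variable $Z_{ab}=Y_{ab}-\mathbb E[Y_{ab}\mid\Lambda]$ is independent of $\Lambda$, and $|Y_{ab}|\le|Z_{ab}|+\zeta\theta_{ab}$ on $\mathcal G$. The first term of Eq. (16) therefore contributes at most
$$\frac{1+C\delta}N\sum_{a<b}\mathbb EH(|Z_{ab}|+\zeta\theta_{ab}).$$
The function $H(y)$ is increasing and concave in $y^2$, and $H(0)=0$. Consequently,
$$H(y+y')\le(1+V^{1/2})H(y)+(1+V^{-1/2})H(y').$$
Concavity, Lemma 8 and Eq. (4) give $N^{-1}\sum H(\zeta\theta_{ab})\le C\zeta^3V^2/d$. This remains negligible after multiplication by $1+V^{-1/2}$.

Since $\mathbb E|Z_{ab}|^2\le v_{ab}$ and $H$ is increasing, Lemma 2 and the concavity of $B$ give
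$$\frac1N\sum_{a<b}\mathbb EH(|Z_{ab}|)\le B(\bar v)+\frac{CV^{3/2}}d .$$
Finally, $|B(\bar v)|\le C\zeta V/d$, so the factors $1+C\delta$ and $1+V^{1/2}$ have a negligible effect. The expected gain is at most $B(\bar v)$ plus a negligible amount. Adding Eq. (15) proves the lemma. ∎

### 4.3 Optimal values

These lemmas combine to give the main result.

**Theorem 2.** *Let $\beta_Q(d)$ be the limit, as $n\to\infty$, of the optimal bias of $(n,d)\mapsto1$ RACs with balanced measurements. Let $\kappa_d\sim d/\ln d$ be given by Eq. (3). Then, as $d\to\infty$,*
$$\frac{\beta_Q(d)}{\beta_{cl}(d)}=1+\Big(\frac12+o(1)\Big)e^{\kappa_d-d-1}.$$
*The two-measurement protocol with $v=v_d$ attains this asymptotic value.*

*Furthermore, let $d$ be sufficiently large, and suppose Bob uses finitely many orthonormal bases $\{\Pi^r_a\}_a$ at fixed fractions $p_r$ of the positions. If the limiting bias is at least $\beta_{cl}(d)$, then*
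$$\sum_{r,s}p_rp_s\sum_{a,b}\big\|[\Pi^r_a,\Pi^s_b]\big\|_F^2\le e^{-d+o(d)},\tag{17}$$
*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, Lemma 1 lets us consider a frame with $\mathbb E\lambda_{\max}(X)\ge m$. If $V=0$, this expectation equals $m$, and $D=0$. Otherwise, Lemmas 6 and 7 give $V\le d^{-1/2}$, and Lemma 9 gives
$$0\le\mathbb E\lambda_{\max}(X)-m\le\frac m2\,\bar v\Big(\ln\frac1{\bar v}+\kappa-d+CdV^{0.1}\Big).$$
Both $\kappa$ and $dV^{0.1}$ are $o(d)$. As the bracket is nonnegative, $V=N\bar v\le e^{-d+o(d)}$. It follows that $dV^{0.1}=o(1)$. Since $\max_{v>0}v(\ln\frac1v+A)=e^{A-1}$, the right side is at most $(1+o(1))mv_d/2$.

For the last statement, the bases with weights $p_r$ themselves form a frame. By Eq. (7), the left side of Eq. (17) equals $2D$, which is at most $8V$. ∎

## 5. Remark

The general bounds of Refs. [8, 9] give a bias of at most $(d-1)/\sqrt d$. The standard estimate for matrix Gaussian series [13], applied to $X_\Pi$, improves this to $\sqrt{2\ln d}$ for long words. That corresponds to a quantum-to-classical ratio of $1+O(\ln\ln d/\ln d)$. Both bounds hold for all measurements. For balanced ones, Theorem 2 replaces this logarithmic error by its true, exponentially small value.

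The sign in Lemma 5(2) comes from a positive third derivative of an even function. The closest earlier results we know are the comparisons for test functions with nonnegative fourth derivative, due to Heinävaara [14] and to Kumar and Meka [15]. Those concern averages of a scalar function over the spectrum, and they make the commuting case extremal. For the top eigenvalue, the commuting case is not extremal, by Theorem 1. Sec. 4 bounds the amount by which it fails: every frame satisfies
$$\mathbb E\lambda_{\max}\Big(\sum_k\sqrt{c_k}\,g_k\,u_ku_k^*\Big)\le\Big[1+\Big(\frac12+o(1)\Big)v_d\Big]\,\mathbb E\max_ag_a .$$

Eq. (17) also contrasts with short words. Two MUBs, used equally often, are optimal for $n=2$ [5]. For long words and large $d$, any decoding by bases that uses two MUBs, each at a fraction bounded below independently of $d$, is strictly worse than majority encoding.

The upper bound has two limitations. It does not cover unbalanced measurements, because Lemma 1(3) needs effects of trace one, and Eq. (10) uses the resulting rank-one structure. It is also asymptotic: the proof needs very large $d$, and we have not tried to optimize that threshold.

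## 6. Conclusion

We have determined, asymptotically in $d$, the optimal quantum advantage of long $(n,d)\mapsto1$ RACs with balanced measurements. It is positive for every alphabet, but its relative size is $e^{-d+o(d)}$. Within this class, the computational and Fourier bases already capture all but a vanishing fraction of it.

Two questions remain open. The first is whether unbalanced measurements can do better; classically they cannot [10]. The second is how long the word must be, as a function of $d$, before the exponentially small advantage found here sets in.

## Appendix A. Rounding a frame to a basis

*Proof of Lemma 7.* Let $T=\sum_kc_k(u_ku_k^*)^{\otimes2}$. By Eq. (7),
$$d-D=\|T\|_F^2\ge\sum_a\langle aa|T|aa\rangle^2=\sum_a\Big(1-\sum_{b\ne a}v_{ab}\Big)^2\ge d-4V .$$

For the converse, use the distance $\delta(u,u')=(1-|\langle u,u'\rangle|^2)^{1/2}$ between rays, and write $\delta_{kl}=\delta(u_k,u_l)$. Put $D_k=\sum_lc_l(1-\delta_{kl}^2)\delta_{kl}^2$. Then $\sum_kc_kD_k=D$. Since $\sum_lc_l(1-\delta_{kl}^2)=1$, for every $r>0$ we have
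$$\sum_{l:\,\delta_{kl}\le r}c_l(1-\delta_{kl}^2)\ge1-D_k/r^2.\tag{A1}$$

Call $k$ *good* if $D_k\le10^{-4}$. The other indices have total weight at most $10^4D$. Two good vectors cannot be at a distance in $[0.1,0.9]$. Indeed, by Eq. (A1), the ball of radius $0.05$ about one has weight at least $\frac12$, and this would force $D_k>10^{-3}$ for the other. Being within distance $0.1$ is therefore an equivalence relation on good vectors.

In each class $a$, choose a vector $u_{(a)}$ with the least value $D_{(a)}$ of $D_k$. Let $\mathcal B_a$ be the set of all indices within distance $0.1$ of it. These sets are disjoint and contain all good indices. Put
$$Q_a=\sum_{l\in\mathcal B_a}c_lu_lu_l^*,\qquad q_a=\langle u_{(a)},Q_au_{(a)}\rangle .$$
Then
$$1-100D_{(a)}\le q_a\le1,\qquad\operatorname{tr}Q_a-q_a=\sum_{l\in\mathcal B_a}c_l\,\delta(u_{(a)},u_l)^2\le2D_{(a)}.$$
Every $l\in\mathcal B_a$ has $D_l\ge D_{(a)}$, and $\mathcal B_a$ has weight at least $\frac12$. Hence $\sum_aD_{(a)}\le2D$. The total weight of the frame is $d$, so the number of classes is $d+O(D)$. For small $D$, it is exactly $d$.

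Let $\eta_a=Q_au_{(a)}/\sqrt{q_a}$. By Cauchy–Schwarz, $\eta_a\eta_a^*\le Q_a$. Since $\sum_aQ_a\le I$, the square matrix with columns $\eta_a$ has singular values $s_i\le1$. Also $\langle u_{(a)},\eta_a\rangle=\sqrt{q_a}$, so $\|\eta_a-u_{(a)}\|^2\le2(1-q_a)$. The columns $e_a$ of a unitary polar factor of this matrix satisfy
$$\sum_a\|e_a-\eta_a\|^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)\le\sum_a(1-q_a)\le CD .$$
In the basis $(e_a)$, the triangle inequality now gives
$$2V=\sum_kc_k\Big(1-\sum_a|\langle e_a,u_k\rangle|^4\Big)\le2\sum_kc_k\min_a\delta(e_a,u_k)^2\le CD .$$
The minimizing basis does at least as well. ∎

## Appendix B. Correlation between diagonal and off-diagonal entries

*Proof of Lemma 8.* For $a\ne b$, put
$$T_{abc}=\mathbb E[Y_{ab}\Lambda_c]=\sum_kc_k\,u_{k,a}\overline{u_{k,b}}\,|u_{k,c}|^2 .$$
Our basis maximizes $\sum_a\mathbb E\Lambda_a^2=d-2V$. Stationarity under complex rotations of the $(a,b)$ plane gives $T_{aba}=T_{abb}$. The frame condition gives $\sum_cT_{abc}=0$. Hence
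$$T_{aba}=T_{abb}=-\frac12\sum_kc_k\,u_{k,a}\overline{u_{k,b}}\,\big(1-|u_{k,a}|^2-|u_{k,b}|^2\big).$$

Fix $k$, and write $q_a=|u_{k,a}|^2$ and $\eta_k=1-\max_aq_a$. Separating the pairs that contain the largest coordinate from those that do not, we get
$$\sum_{a,b,c\text{ distinct}}q_aq_bq_c^2\le\sum_{a\ne b}q_aq_b(1-q_a-q_b)^2\le2\eta_k^3+\eta_k^2\le3\eta_k^2 .$$
Since $\eta_k\le1-\sum_aq_a^2$, we have $\sum_kc_k\eta_k\le2V$. The triangle inequality in $\ell^2$ therefore gives $\sum_{a\ne b}\sum_c|T_{abc}|^2\le CV^2$. Finally, Gaussian regression gives
$$\theta_{ab}^2\le\|(I-L)^{-1}\|\sum_c|T_{abc}|^2\le2\sum_c|T_{abc}|^2 .$$
Summing over $a<b$ proves the lemma. ∎
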